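Claude

*Autonomous unpublished manuscript*

**UDC** 519.85

# Fast gradient descent with randomized lower models for nonsmooth superpositions of highly smooth finite sums

**Abstract.** We minimize an arbitrary nonsmooth convex function of the average of $m$ smooth maps, with a first-order oracle for the individual maps. The fast gradient method with a $(\delta,L)$-model needs $O(m\sqrt{LR^2/\varepsilon})$ oracle calls. We show that if the maps have $L_q$-Lipschitz derivatives of some order $q\ge2$, then
$$\tilde O\Big(m+\sqrt{mLR^2/\varepsilon}+m\,(L_qR^{q+1}/\varepsilon)^{2/(3q+1)}\Big)$$
calls suffice. The bound depends neither on the dimensions nor on the size of the gradients. For quadratic and polynomial maps the last term vanishes, so the nonsmooth problem has the complexity of a smooth finite sum. We also prove that the better of the two methods is optimal among all randomized methods, up to logarithmic factors. Bibl. 25.

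**Keywords:** fast gradient descent, model of a function, superposition, finite sum, variance reduction, high-order smoothness, lower bounds.

## 1. Introduction

Two kinds of structure are known to speed up gradient methods. The first is an explicitly given nonsmooth part of the objective, which can be kept in the auxiliary problem while only the smooth part is linearized. Gasnikov and Tyurin [1] expressed this idea through the $(\delta,L)$-model of a function and showed that $O(\sqrt{LR^2/\varepsilon})$ models suffice for accuracy $\varepsilon$. The second is a representation of the objective as an average of $m$ smooth terms. Here variance reduction [3–6] lowers the number of gradients of individual terms from $m\sqrt{LR^2/\varepsilon}$ to about $m+\sqrt{mLR^2/\varepsilon}$, which is optimal [7].

It is natural to ask whether both gains can be had at once. The conclusion of [1] proposes carrying the model concept over to stochastic optimization. This was done for sub-Gaussian noise in [2], where it is noted that the results do not in general cover finite sums. We study the question for the superposition of [1, Sec. 4.7] with finite sums inside:
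$$F(x)=\Phi\Big(\frac1m\sum_{i=1}^m f_i(x)\Big)\to\min_{x\in Q}.\tag{1}$$
The maps $f_i:\mathbb R^n\to\mathbb R^J$ are smooth, and $\Phi$ is a known convex function. Problem (1) includes sums of minimax functions, problems with finite-sum constraints, and distributionally robust learning.

Variance reduction is well developed for smooth $\Phi$ [8, 9]. For nonsmooth $\Phi$, the published bounds known to us lose the accelerated dependence on $\varepsilon$ and involve bounds on the gradients. They include $\tilde O(m\varepsilon^{-2/3}+\sqrt m/\varepsilon)$ for divergence-based robust problems [10], a sublinear rate for strongly convex spectral risks [11], and $O(\sqrt m/\varepsilon)$ or $O(m\varepsilon^{-1/2}+\varepsilon^{-3/2})$ for finite-sum constraints [12]. These methods assume only Lipschitz gradients and have cheaper steps than ours.

The aim of this work is to show that the answer is determined by the higher smoothness of the $f_i$, even though only first derivatives are queried. Put
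$$\kappa_1=\frac{LR^2}{\varepsilon},\qquad \kappa_q=\frac{L_qR^{q+1}}{\varepsilon}.$$
For every integer $q\ge2$ we prove that the randomized oracle complexity of (1) is, up to logarithmic factors,
$$\mathcal N=m+\sqrt{m\kappa_1}+m\min\big\{\kappa_1^{1/2},\ \kappa_q^{2/(3q+1)}\big\}.\tag{2}$$
The first two terms are the complexity of a smooth sum, and the third is the cost of nonsmoothness. The quantity $\kappa_q^{2/(3q+1)}$ is the iteration count of optimal tensor methods of order $q$ [13–15]; for tensor methods applied to superpositions, see [16]. Thus the extra cost is of order $\varepsilon^{-2/7}$ passes over the data for Lipschitz Hessians and $\varepsilon^{-1/5}$ passes for $q=3$. For least squares it disappears, whatever $\Phi$ is.

The difficulty is that $\Phi$ is a maximum over arbitrarily many affine functions, and it selects the one on which a sampled estimate is most wrong. We build a random model that lies below $F$ for *every* realization of the sample. It then suffices to analyze the noise for a single optimal multiplier, which the method does not need to know. The dyadic gradient estimator comes from [17, 18]. The new ingredients are the correction terms that make the model a minorant and the scale-dependent weights that pay for these terms.

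Section 2 constructs the model and a linearly convergent gradient method. Section 3 accelerates this method and proves the upper bound in (2). Section 4 proves the lower bound, with its quadratic part deferred to the Appendix. Section 5 gives applications.

## 2. Gradient method with a randomized lower model

The norm is Euclidean, $m\ge2$, and $f=\frac1m\sum_i f_i$. Let $P$ be the set of all subgradients of $\Phi$ at all points, and write $f_i^p=\langle p,f_i\rangle$. We assume the following.

1. The set $Q\subseteq\mathbb R^n$ is closed and convex, and $\Phi:\mathbb R^J\to\mathbb R$ is convex. Both are known.
2. The maps $f_i$ are twice continuously differentiable near $Q$, and $0\preceq\nabla^2f_i^p\preceq LI$ on $Q$ for all $i$ and all $p\in P$.
3. $F$ has a minimizer $x_*$ on $Q$. A point $u_0\in Q$ and a number $R\ge\|u_0-x_*\|$ are given, and $\kappa_1\ge2$.

For example, if $\Phi$ is the maximum of the coordinates, Assumption 2 says that each coordinate of each $f_i$ is convex with an $L$-Lipschitz gradient.

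An *oracle call* at $(i,y)$, where $y\in Q$, returns $f_i(y)$ and the Jacobian $f_i'(y)$. We count oracle calls. Auxiliary problems built from known data are assumed to be solved exactly.

The subgradient inequality gives the implication
$$\langle p,z'-z\rangle\ge a\ \ \forall p\in P\quad\Longrightarrow\quad\Phi(z')\ge\Phi(z)+a.\tag{3}$$
Hence the function $\Psi(x,y)=\Phi\big(f(y)+f'(y)(x-y)\big)$ satisfies
$$0\le F(x)-\Psi(x,y)\le\frac L2\|x-y\|^2\qquad\forall x,y\in Q.\tag{4}$$
This is the $(0,L)$-model of [1], and it costs $m$ calls. In particular, $F=\sup_y\Psi(\cdot,y)$ is convex.

For a scalar or vector function $g$, let $V_g(x,y)=g(x)-g(y)-g'(y)(x-y)$ be its Bregman divergence. We write $V_i$ for $V_{f_i}$.

**Definition 1.** Let $C\ge2$. A function $g$ with $\nabla^2g\succeq0$ on a convex set $X$ is *$C$-regular* on $X$ if
$$\langle\nabla^2g(v)(x-w),x-w\rangle\le C\big(V_g(x,w)+V_g(v,w)\big)\qquad\forall v,w,x\in X.$$

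Convex quadratic functions are 2-regular. Lemma 6 will show that regularity holds on small balls under high-order smoothness.

**Lemma 1.** *Let $g$ be $C$-regular on $X$ with $\nabla^2g\preceq LI$. Let $a,b,w,x\in X$, $\Delta=\nabla g(b)-\nabla g(a)$, and $\omega,\tau>0$. Then*
$$\|\Delta\|^2\le2CL\,V_g(b,a),\tag{5}$$
$$\omega\langle\Delta,x-w\rangle-\frac{C^2\omega^2}{2\tau}V_g(b,a)-\frac\tau2\big(V_g(a,w)+V_g(b,w)\big)\le\tau V_g(x,w).\tag{6}$$

*Proof.* Let $H$ be the average of $\nabla^2g$ over the segment $[a,b]$, so that $\Delta=H(b-a)$. Definition 1 and the convexity of $V_g$ in its first argument give
$$\langle H(b-a),b-a\rangle\le2CV_g(b,a),\qquad\langle H(x-w),x-w\rangle\le CE,$$
where $E=V_g(x,w)+\frac12V_g(a,w)+\frac12V_g(b,w)$. Since $H^2\preceq LH$, the first bound implies (5). By the Cauchy–Schwarz inequality,
$$\omega\langle\Delta,x-w\rangle\le\omega\sqrt{2C^2V_g(b,a)E}\le\frac{C^2\omega^2}{2\tau}V_g(b,a)+\tau E,$$
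which is (6). ∎

In the rest of this section, $X\subseteq Q$ is a closed convex set with $y\in X\subseteq B(y,r)$, where $B(y,r)$ is the ball of radius $r$ about $y$. We assume in addition that every $f_i^p$ is $C$-regular on $X$ and satisfies $\nabla^2f_i^p\succeq\mu I$ there, with $\mu>0$. We seek the minimizer $\hat x$ of $F$ on $X$.

Put
$$\Lambda=\lceil\log_2m\rceil,\quad N=2^\Lambda,\quad K=\Lambda+2,\quad\frac1\gamma=2C^2K^3m+4CK^2\frac L\mu.$$
A *dyadic interval* is a set of integers $I=[a,b)\subset[0,N)$ whose length $|I|$ is one of $1,2,4,\dots,N/2$ and divides $a$. Its weights are
$$\omega_I=\log_2\frac{2N}{|I|}\le K,\qquad\tau_I=\frac{|I|}{4Km}.$$
For $0\le t<N$, the binary expansion of $t$ splits $[0,t)$ into at most $\Lambda$ dyadic intervals of decreasing lengths. Denote this family by $\mathcal I(t)$. An interval $I=[a,b)$ can belong to $\mathcal I(t)$ only when $b\le t<b+|I|$, and in that case it also belongs to $\mathcal I(b)$.

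**Algorithm 1 (one epoch).**

**Given:** a point $w\in X$.

**Step 0:** Put $w_0=w$ and query all $f_i$ at $w$.

**Step $t+1$** ($t=0,\dots,N-1$). If $t\ge1$, let $I=[a,b)$ be the interval of $\mathcal I(t)$ with $b=t$. Draw a fresh uniformly random subset $S_I\subseteq\{1,\dots,m\}$ of size $|I|$. For each $i\in S_I$, query $f_i$ at $w_a$ and $w_b$, and form the affine map
$$h_{I,i}(x)=\omega_I\big(f_i'(w_b)-f_i'(w_a)\big)(x-w)-\frac{C^2K^2}{2\tau_I}V_i(w_b,w_a)-\frac{\tau_I}2\big(V_i(w_a,w)+V_i(w_b,w)\big).$$
Then, for every $t\ge0$, put
$$c_t(x)=f(w)+f'(w)(x-w)+\sum_{I\in\mathcal I(t)}\frac1{|I|}\sum_{i\in S_I}h_{I,i}(x),$$
$$z_t=\arg\min_{x\in X}\Big\{\Phi(c_t(x))+\frac\mu4\|x-w\|^2\Big\},\qquad w_{t+1}=w_t+\gamma(z_t-w).\tag{7}$$

**Output:** $w_N$.

**Remark 1.** Since $\gamma N\le1$, all $w_t$ lie in $X$. An epoch makes at most $m+\Lambda N\le2Km$ calls. The auxiliary problem (7) has the same form as the one for superpositions in [1].

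We first check that the model is a minorant.

**Lemma 2.** *For every realization of the samples and all $x\in X$,*
$$\Phi(c_t(x))+\frac\mu4\|x-w\|^2\le F(x).$$

*Proof.* Fix $p\in P$ and let $g=\langle p,f\rangle$. By (6) and $\omega_I\le K$, we have $\langle p,h_{I,i}(x)\rangle\le\tau_I\langle p,V_i(x,w)\rangle$, and the right side is nonnegative. Each index $i$ occurs in at most $K$ of the sets $S_I$ with $I\in\mathcal I(t)$, and $\tau_I/|I|=1/(4Km)$. Therefore
$$\langle p,f(x)-c_t(x)\rangle\ge V_g(x,w)-\frac14V_g(x,w)\ge\frac\mu4\|x-w\|^2.$$
Now apply (3). ∎

By (4), the point $\hat x$ also minimizes $\Psi(x,\hat x)+\frac L2\|x-\hat x\|^2$ on $X$. The optimality condition gives $\hat p\in\partial\Phi(f(\hat x))$ such that $\hat x$ minimizes $g=\langle\hat p,f\rangle$ on $X$. We fix this $g$, which does not depend on the samples. It satisfies
$$\frac\mu2\|x-\hat x\|^2\le g(x)-g(\hat x)\le F(x)-F(\hat x)\qquad\forall x\in X.\tag{8}$$

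The next lemma is the main one.

**Lemma 3.** *For every $w\in X$, the output of Algorithm 1 satisfies*
$$\mathbb E\,g(w_N)-g(\hat x)\le(1-\gamma m/2)\big(g(w)-g(\hat x)\big).$$

*Proof.* Write $V=V_g$, $\mathcal G=g(w)-g(\hat x)$ and $d_t=z_t-w$. For $I=[a,b)$, put $V_I=V(w_b,w_a)$ and $\Delta_I=\nabla g(w_b)-\nabla g(w_a)$. Let $\tilde\Delta_I$ be the average of $\nabla f_i^{\hat p}(w_b)-\nabla f_i^{\hat p}(w_a)$ over $i\in S_I$. Define
$$v_t=\sum_{I\in\mathcal I(t)}\omega_I\Delta_I,\qquad\tilde v_t=\sum_{I\in\mathcal I(t)}\omega_I\tilde\Delta_I,\qquad M=\max_{0\le s\le N}\mathbb EV(w_s,w)<\infty.$$
We have $\langle\hat p,c_t(x)\rangle=g(w)+\langle\nabla g(w)+\tilde v_t,x-w\rangle-\beta_t$, where $\beta_t$ collects the divergence terms of the maps $h_{I,i}$.

*One step.* Lemma 2 at $x=\hat x$ and (7) give $\Phi(c_t(z_t))+\frac\mu4\|d_t\|^2\le\Phi(f(\hat x))$. Since $\hat p\in\partial\Phi(f(\hat x))$, it follows that $\langle\hat p,c_t(z_t)\rangle+\frac\mu4\|d_t\|^2\le g(\hat x)$. That is,
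$$\langle\nabla g(w)+\tilde v_t,d_t\rangle+\frac\mu4\|d_t\|^2\le-\mathcal G+\beta_t.\tag{9}$$

*The errors.* The set $S_I$ is drawn after $w_a$ and $w_b$ are determined. Also $\sum_{I\in\mathcal I(t)}\tau_I\le1/(2K)\le1/6$. Hence
$$\mathbb E\beta_t\le\sum_{I\in\mathcal I(t)}\frac{2C^2K^3m}{|I|}\,\mathbb EV_I+\frac M6.$$
The errors $\tilde\Delta_I-\Delta_I$ are martingale differences. Sampling without replacement does not increase the variance, so (5) gives
$$\mathbb E\|\tilde v_t-v_t\|^2\le\sum_{I\in\mathcal I(t)}\frac{2CK^2L}{|I|}\,\mathbb EV_I.$$
By the choice of $\gamma$,
$$\mathbb E\Big[\beta_t+\frac2\mu\|\tilde v_t-v_t\|^2\Big]\le\frac1\gamma\sum_{I\in\mathcal I(t)}\frac{\mathbb EV_I}{|I|}+\frac M6.\tag{10}$$

*The potential.* Summing over all dyadic intervals, put
$$U_t=2V(w_t,w)+\sum_{[a,b):\ a\le t}V(w_{\min\{b,t\}},w_a).$$
Then $U_0=0$. In passing from $t$ to $t+1$, only the first term and the terms of the $\Lambda$ intervals containing $t$ change. To each of them we apply the identity
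$$V(w_{t+1},w_a)-V(w_t,w_a)=\gamma\langle\nabla g(w_t)-\nabla g(w_a),d_t\rangle+V(w_{t+1},w_t).$$
If $[a,b)\ni t$ has length $2^l$, then $\nabla g(w_t)-\nabla g(w_a)$ is the sum of $\Delta_I$ over those $I\in\mathcal I(t)$ with $|I|<2^l$. So an interval $I\in\mathcal I(t)$ of length $2^j$ is counted $2+(\Lambda-1-j)=\omega_I$ times. Using $KL\gamma\le\mu/4$ and then Young's inequality, we get
$$\begin{aligned}\frac{U_{t+1}-U_t}\gamma&=\langle v_t,d_t\rangle+\frac K\gamma V(w_{t+1},w_t)\le\langle v_t,d_t\rangle+\frac\mu8\|d_t\|^2\\&\le\langle\tilde v_t,d_t\rangle+\frac\mu4\|d_t\|^2+\frac2\mu\|\tilde v_t-v_t\|^2.\end{aligned}\tag{11}$$

*Summation.* Fix $s\le N$. Combine (9)–(11), multiply by $\gamma$, and sum over $t<s$. Each $I$ belongs to $\mathcal I(t)$ for at most $|I|$ values of $t$, so
$$\mathbb E\big[\langle\nabla g(w),w_s-w\rangle+U_s\big]\le\sum_{I\subseteq[0,s)}\mathbb EV_I-\gamma s\Big(\mathcal G-\frac M6\Big).$$
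Since $U_s\ge2V(w_s,w)+\sum_{I\subseteq[0,s)}V_I$, the sums cancel, and
$$\mathbb E\big[g(w_s)-g(w)+V(w_s,w)\big]\le-\gamma s\Big(\mathcal G-\frac M6\Big).\tag{12}$$
Here $g(w_s)-g(w)\ge-\mathcal G$ and $\gamma s\le1$. Thus $\mathbb EV(w_s,w)\le\mathcal G+M/6$ for every $s$, which gives $M\le\frac65\mathcal G$. Substituting this into (12) with $s=N\ge m$ yields $\mathbb Eg(w_N)\le g(w)-\frac45\gamma m\,\mathcal G$. ∎

**Theorem 1.** *Let $w^0$ minimize $\Psi(\cdot,y)$ on $X$, and let $w^S$ be the result of $S$ consecutive epochs started at $w^0$. Then*
$$\mathbb E\|w^S-\hat x\|^2\le\frac L\mu\,r^2e^{-\gamma mS/2},$$
*and the number of calls is at most $m+2KmS$.*

*Proof.* By (4), $F(w^0)\le\Psi(\hat x,y)+Lr^2/2\le F(\hat x)+Lr^2/2$. Apply Lemma 3 to each epoch and use both inequalities in (8). ∎

## 3. Fast gradient method with a randomized lower model

We now apply the method of Section 2 to proximal problems on small balls. The outer scheme is a constant-parameter version of the accelerated proximal method of Monteiro and Svaiter [13]. The restriction to a ball is taken from [19], and the damping of the step from [20].

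Choose an integer $T\ge2$ with $T^2\ge4\kappa_1/m$, and put $r=RT^{-3/2}$. We require the following.

**Condition (R).** For all $y\in Q$, $\lambda\ge T^2\varepsilon/(4R^2)$, $p\in P$ and $i$, the function $f_i^p+\frac\lambda2\|\cdot-y\|^2$ is $C$-regular on $Q\cap B(y,r)$.

**Algorithm 2.**

**Given:** $u_0,R,L,\varepsilon,T,C$ and a failure probability $\sigma\in(0,1/2)$.

**Step 0:** Put $A_0=1/L$ and $x_0=\arg\min_{x\in Q}\{\Psi(x,u_0)+\frac L2\|x-u_0\|^2\}$. Put
$$\bar k=\lceil T\ln(2\kappa_1)\rceil+4T,\qquad\xi=\frac{\sigma T}{13m^3\bar k}.$$

**Step $k+1$.** If $A_k\ge2R^2/\varepsilon$ or $k=\bar k$, output $x_k$. Otherwise do the following.

1. Put
$$A=\frac{TA_k}{T-1},\quad\alpha=\frac AT,\quad\lambda=\frac{T^2}A,\quad y=\frac{A_kx_k+\alpha u_k}A,\quad X=Q\cap B(y,r).$$
2. Let $\hat x$ be the minimizer of $F+\frac\lambda2\|\cdot-y\|^2$ on $X$. By the method of Theorem 1, find $\tilde x\in X$ with $\mathbb E\|\tilde x-\hat x\|^2\le\xi r^2$, conditionally on the past.
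3. Compute $z=\arg\min_{x\in X}\{\Psi(x,\tilde x)+\frac\lambda2\|x-y\|^2\}$. The Lagrange multiplier of the ball constraint gives $\lambda'\ge\lambda$ such that $z$ minimizes $\Psi(x,\tilde x)+\frac{\lambda'}2\|x-y\|^2$ on $Q$, and either $\lambda'=\lambda$ or $\|z-y\|=r$.
4. With $\theta=\lambda/\lambda'$ and $\Pi_Q$ the projection onto $Q$, put
$$A_{k+1}=A_k+\theta\alpha,\quad x_{k+1}=\frac{(1-\theta)A_kx_k+\theta Az}{A_{k+1}},\quad u_{k+1}=\Pi_Q\big(u_k+T(z-y)\big).$$

**Remark 2.** The multiplier in item 3 exists because $y\in Q$ is a Slater point. At every executed step $A\le4R^2/\varepsilon$, so
$$\lambda\ge\frac{T^2\varepsilon}{4R^2}\ge\frac Lm.$$
The problem in item 2 has the form (1), with maps $(f_i,\frac\lambda2\|\cdot-y\|^2)$ and outer function $(z,z')\mapsto\Phi(z)+z'$. By (R), Theorem 1 applies with $\mu=\lambda$ and with $L+\lambda\le2m\lambda$ in place of $L$. Then $1/\gamma\le4C^2K^3m$, and $\lceil8C^2K^3\ln(2m/\xi)\rceil$ epochs suffice.

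**Lemma 4.** *At every step, $\|z-\tilde x\|\le5m\|\tilde x-\hat x\|$.*

*Proof.* Let $G$ and $\tilde G$ be the objectives in items 2 and 3. Put $d=\|z-\hat x\|$, $s=\|\tilde x-\hat x\|$ and $x'=\hat x+(z-\hat x)/(4m)$. Strong convexity gives $\tilde G(z)\le\tilde G(\hat x)-\lambda d^2/2$. By convexity and $\tilde G\le G$,
$$\tilde G(x')\le G(\hat x)-\frac{\lambda d^2}{8m}.$$
On the other hand, (4) and $L\le m\lambda$ give
$$\tilde G(x')\ge G(x')-\frac L2\|x'-\tilde x\|^2\ge G(\hat x)-m\lambda\Big(\frac{d^2}{16m^2}+s^2\Big).$$
Hence $d\le4ms$, and the triangle inequality finishes the proof. ∎

**Lemma 5.** *Let $\mathcal E_k=A_k(F(x_k)-F(x_*))+\frac12\|u_k-x_*\|^2$ and $e_k=\frac{AL}2\|z-\tilde x\|^2$. Then*
$$\mathcal E_{k+1}\le\mathcal E_k-\frac{T^2}2\|z-y\|^2+e_k.$$

*Proof.* The optimality of $z$ on $Q$ and (4) give, for all $x\in Q$,
$$F(z)\le F(x)+\lambda'\langle z-y,x-z\rangle+e_k/A.$$
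Add this inequality at $x=x_k$ with weight $\theta A_k$ and at $x=x_*$ with weight $\theta\alpha$. We have
$$A_kx_k+\alpha x_*-Az=A(y-z)+\alpha(x_*-u_k),\qquad\theta\lambda'A=T^2,\qquad\theta\lambda'\alpha=T.$$
By convexity, $A_{k+1}F(x_{k+1})\le(1-\theta)A_kF(x_k)+\theta AF(z)$. Together these give
$$A_{k+1}\big(F(x_{k+1})-F(x_*)\big)\le A_k\big(F(x_k)-F(x_*)\big)-T^2\|z-y\|^2+T\langle z-y,x_*-u_k\rangle+e_k.$$
Since the projection is nonexpansive,
$$\tfrac12\|u_{k+1}-x_*\|^2\le\tfrac12\|u_k-x_*\|^2+T\langle z-y,u_k-x_*\rangle+\tfrac{T^2}2\|z-y\|^2.$$
Adding the last two inequalities proves the lemma. ∎

**Theorem 2.** *Under Assumptions 1–3 and Condition (R), the output of Algorithm 2 satisfies $F(x_k)-F(x_*)\le\varepsilon$ with probability at least $1-\sigma$. The number of calls is always*
$$O\Big(C^2\,mT\,\ln^4(2m)\,\ln\kappa_1\,\ln\frac{m\kappa_1}\sigma\Big).$$

*Proof.* By (4), $F(x_0)-F(x_*)\le LR^2/2$, so $\mathcal E_0\le R^2$. By Lemma 4 and $AL\le mT^2$, the conditional expectation of $e_k$ is at most $13m^3\xi R^2/T=\sigma R^2/\bar k$. By Markov's inequality, $\sum_ke_k\le R^2$ with probability at least $1-\sigma$. Assume that this event holds.

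Lemma 5 then gives $\mathcal E_k\le2R^2$ throughout. A step with $\theta<1$ has $\frac{T^2}2\|z-y\|^2=R^2/(2T)$. Since $\mathcal E_k\ge0$, there are at most $4T$ such steps.

Every other step multiplies $A_k$ by $T/(T-1)\ge e^{1/T}$, and no step decreases $A_k$. So the method stops with $A_k\ge2\kappa_1/L=2R^2/\varepsilon$, and
$$F(x_k)-F(x_*)\le2R^2/A_k\le\varepsilon.$$
The number of calls follows from Remarks 1 and 2. ∎

It remains to verify (R). Fix an integer $q\ge2$ and add one assumption.

4. The maps $f_i$ are $q$ times continuously differentiable near $Q$. For all $i$ and $p\in P$, the $q$-th derivative of $f_i^p$ is $L_q$-Lipschitz on $Q$ in the operator norm.

**Lemma 6.** *There is a constant $C_q$, depending only on $q$, such that $g=f_i^p+\frac\lambda2\|\cdot-y\|^2$ is $C_q$-regular on $X=Q\cap B(y,r)$ whenever $\lambda\ge L_q(2r)^{q-1}$.*

*Proof.* Fix $v,w,x\in X$. Put $E=V_g(x,w)+V_g(v,w)$ and $\rho=\max\{\|x-w\|,\|v-w\|\}\le2r$. Then
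$$L_q\rho^{q+1}\le\lambda\rho^2\le2E.$$
On the triangle $\{s,t\ge0,\ s+t\le1\}$, consider
$$\varphi(s,t)=V_g\big(w+s(x-w)+t(v-w),\,w\big).$$
By convexity, $0\le\varphi\le E$. Let $\pi$ be the Taylor polynomial of $\varphi$ of degree $q$ at the origin. On the triangle,
$$|\varphi-\pi|\le\frac{L_q\rho^{q+1}}{(q+1)!}\le E,\qquad|\varphi_{ss}-\pi_{ss}|\le\frac{L_q\rho^{q+1}}{(q-1)!}\le2E.$$
Polynomials of degree at most $q$ in two variables form a finite-dimensional space, on which the maximum modulus over the triangle is a norm. Hence $|\pi_{ss}(0,1)|\le b_q\max|\pi|\le2b_qE$, with $b_q$ depending only on $q$. It follows that
$$\langle\nabla^2g(v)(x-w),x-w\rangle=\varphi_{ss}(0,1)\le(2b_q+2)E.\qquad∎$$

**Theorem 3.** *Under Assumptions 1–4, an $\varepsilon$-solution of (1) can be found with probability at least $1-\sigma$ using*
$$O\Big(\mathcal N\,\ln^4(2m)\,\ln\kappa_1\,\ln\frac{m\kappa_1}\sigma\Big)$$
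*calls. Here $\mathcal N$ is defined in (2), and the implied constant depends only on $q$.*

*Proof.* Take
$$T=\Big\lceil\max\big\{2,\ 2\sqrt{\kappa_1/m},\ (2^{q+1}\kappa_q)^{2/(3q+1)}\big\}\Big\rceil.$$
Then $T^2\varepsilon/(4R^2)\ge L_q(2r)^{q-1}$. So (R) holds by Lemma 6, and Theorem 2 applies. This proves the claim when $\kappa_q^{2/(3q+1)}\le\kappa_1^{1/2}$.

Otherwise use the fast gradient method of [1, Theorem 2] with the model (4). After $k$ steps it has made $O(mk)$ calls and has error $O(LR^2/k^2)$. ∎

## 4. Lower bound

The main construction is a chain in which each link must be discovered before the next one becomes visible, as in [7, 15]. The position of each link is distributed among the summands by Shamir's secret sharing [21], so that half of the summands reveal nothing about it.

**Theorem 4.** *Fix $q\ge2$, $m\ge2$, $L_q\ge0$ and $L,R,\varepsilon>0$ with $\kappa_1\ge2$. Suppose that a randomized method finds an $\varepsilon$-solution with probability at least $2/3$ for every problem satisfying Assumptions 1–4, with $n$ and $J$ arbitrary. Then its worst-case number of calls is at least $c_q\mathcal N$, where $c_q>0$ depends only on $q$.*

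*Proof.* We treat the three terms of (2) separately. For each it suffices to give a random problem, with fixed $Q$ and $\Phi$, on which every deterministic method with too few calls fails with probability greater than $1/3$. In all cases $u_0=0$.

*The term $m$.* Take $n=J=1$, $\Phi(z)=z$ and $Q=[-R,R]$. Let one uniformly chosen summand equal $\pm2m\varepsilon x/R$, with a random sign, and let the others vanish. A method with fewer than $m/4$ calls misses this summand with probability at least $3/4$. It then fails with conditional probability at least $1/2$.

*The term $\sqrt{m\kappa_1}$* is proved in the Appendix.

*The third term.* Fix a nondecreasing $C^\infty$ function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $b$ bound $|\vartheta'|$ and $|\vartheta^{(q)}|$. For an integer $T\ge1$, put
$$\rho=\frac R{6T^{3/2}},\qquad G=\frac{\min\{L\rho,L_q\rho^q\}}b,\qquad\phi(u)=G\int_0^u\vartheta(s/\rho)\,ds.$$
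The function $\phi$ vanishes with all its derivatives for $u\le\rho$. It satisfies $0\le\phi''\le L$, $|\phi^{(q+1)}|\le L_q$ and $\phi(u)\ge G(u-2\rho)$. For $u\ge0$ it also satisfies $\phi(u)\le Gu$.

Let $\mathbb F$ be a field of prime order $Z\ge72mT^4$, and regard $1,\dots,m$ as its nonzero elements. Let $k=\lfloor m/2\rfloor$, and let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree at most $k$. Draw $\pi_1,\dots,\pi_T$ independently and uniformly from $\mathcal P$. Put $s_t=\pi_t(0)$ and $s_0=0$.

The variables are $x_{t,a}$, where $1\le t\le T$ and $a\in\mathbb F$, and $Q=B(0,R)$. The symbols $x_{0,a}$ denote the constant $6\rho T$. The function $\Phi$ is the maximum of the coordinates, which are indexed by $j=(a_t,\eta_t)_{t=1}^T\in(\mathbb F\times\mathcal P)^T$. Define
$$f_{ij}(x)=\sum_{t=1}^T\Big[\mathbf 1\{a_t=s_{t-1},\ \eta_t(i)=\pi_t(i)\}\,\phi(x_{t-1,a_t})-\frac G2\big(x_{t-1,a_t}+x_{t,\eta_t(0)}\big)\Big].$$
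The nonlinear terms depend on distinct variables, so Assumptions 2 and 4 hold.

Let $\bar x_{t,s_t}=6\rho T$ for all $t$, and let the other coordinates of $\bar x$ be zero. Then $\|\bar x\|=R$. At $\bar x$, the average over $i$ of each bracket is nonpositive:

- If $a_t\ne s_{t-1}$, there is no positive term.
- If $a_t=s_{t-1}$ and $\eta_t\ne\pi_t$, the polynomials agree at no more than $m/2$ points. The average of the first term is then at most $\frac G2\bar x_{t-1,a_t}$.
- If $a_t=s_{t-1}$ and $\eta_t=\pi_t$, the bracket equals $\phi(6\rho T)-6G\rho T\le0$.

Thus $F(x_*)\le0$. On the other hand, suppose $x_{T,s_T}\le\rho$. The coordinate $j=(s_{t-1},\pi_t)_t$ gives
$$F(x)\ge\frac G2(6\rho T-x_{T,s_T})-2G\rho T\ge\frac{G\rho T}2=\frac1{2b}\min\Big\{\frac{LR^2}{36T^2},\ \frac{L_qR^{q+1}}{6^{q+1}T^{(3q+1)/2}}\Big\}.\tag{13}$$

Consider a deterministic method with fewer than $kT$ calls, and regard its output as one more query. Divide the queries into consecutive phases of length $k$. Run the method against a modified oracle which, in phase $t$, omits the $\phi$-terms of brackets $t+1,\dots,T$.

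A query point $x$ of phase $t$ is then determined by $\pi_1,\dots,\pi_{t-1}$ and by fewer than $k$ adaptively chosen values of $\pi_t$ at nonzero points. The values of $\pi_t$ at any $k+1$ distinct points are independent and uniform. So, given this information, each of $s_t,\dots,s_T$ is uniform.

At most $36T^3$ coordinates of $x$ exceed $\rho$. Hence the probability that $x_{t',s_{t'}}>\rho$ for some $t'\ge t$ is at most $36T^3/Z$. With probability at least $1-36kT^4/Z\ge3/4$, this happens for no query. In that case all omitted terms vanish together with their derivatives, the run coincides with the true run, and the output satisfies (13).

Take the largest $T$ for which the right side of (13) exceeds $\varepsilon$. Then $kT$ is at least a constant multiple of the third term of (2). If there is no such $T$, that term is $O(m)$. ∎

**Remark 3.** The proof for the third term remains valid if the oracle returns the derivatives of $f_i$ of all orders.

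## 5. Corollaries

In this section $\tilde O$ hides logarithmic factors and constants depending on $q$.

### 5.1. *Quadratic and polynomial maps*

If the $f_i$ are polynomials of degree at most $q$, then $L_q=0$. Theorem 3 gives
$$\tilde O\big(m+\sqrt{mLR^2/\varepsilon}\big)\tag{14}$$
calls for every $\Phi$ and $Q$ satisfying Assumptions 1–3.

### 5.2. *Sums of functions with models*

Let $F=\frac1m\sum_i\Phi_i(h_i(x))$, where each summand is a superposition with its own model of the form (4). For example, each summand may be a maximum of smooth convex functions.

Let $f_i$ equal $mh_i$ in the $i$-th block of coordinates and zero elsewhere, and put $\Phi(z)=\frac1m\sum_i\Phi_i(z_i)$. Then $f_i^p=\langle p_i,h_i\rangle$ for a subgradient $p_i$ of $\Phi_i$. So Theorem 3 holds with $L$ and $L_q$ equal to the constants of a single summand. A known finite convex composite term can be included in $\Phi$ by appending the identity map to every $f_i$.

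### 5.3. *Logistic losses*

Replace Assumption 4 by the condition
$$\nabla^2f_i^p(x)\preceq e^{M\|x-x'\|}\nabla^2f_i^p(x')\qquad\forall x,x'\in Q.$$
It holds for nonnegative combinations of logistic losses whose feature vectors have norm at most $M$ [23]. If $r\le1/(2M)$, the Hessians at any two points of $Q\cap B(y,r)$ differ by a factor of at most $e$. So (R) holds with $C=2e$, and Theorem 2 gives
$$\tilde O\big(m+m(MR)^{2/3}+\sqrt{mLR^2/\varepsilon}\big).$$
Here the cost of nonsmoothness depends on the accuracy only through logarithms.

### 5.4. *Strongly convex problems*

Suppose that $F(x)-F(x_*)\ge\frac\mu2\|x-x_*\|^2$ on $Q$, with $0<\mu\le L$. One run with accuracy $\mu R^2/8$ halves the bound $R$ on the distance to $x_*$. Under restarts, $\kappa_1=8L/\mu$ stays fixed and $\kappa_q=8L_qR^{q-1}/\mu$ decreases geometrically. Dividing the failure probability among the runs, we obtain for $\varepsilon\le\mu R^2/8$ the bound
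$$\tilde O\Big(\big(m+\sqrt{mL/\mu}\big)\ln\frac{\mu R^2}\varepsilon+m\Big(\frac{L_qR^{q-1}}\mu\Big)^{2/(3q+1)}\Big).\tag{15}$$

### 5.5. *Robust least squares*

Let $F(x)=\max_{p\in\mathcal U}\sum_ip_i\ell_i(x)$, where the $\ell_i$ are convex quadratics with $L_0$-Lipschitz gradients. Let $\mathcal U$ be any closed convex subset of $[0,1/(\alpha m)]^m$. This covers the conditional value at risk at level $\alpha$ and spectral risks, and $\mathcal U$ need have no symmetry.

With $f_i=m\ell_ie_i$, where $e_i$ is the $i$-th basis vector, a call evaluates one loss and its gradient. Bound (14) holds with $L=L_0/\alpha$. With a ridge term, (15) gives an accelerated linear rate without smoothing the risk; compare [9, 11].

### 5.6. *Finite-sum constraints*

Consider minimizing $g_0$ on $Q$ subject to $g_j\le0$ for finitely many $j\ge1$. Suppose that each of these functions is an average of $m$ convex terms with $L_0$-Lipschitz gradients. Suppose also that some vector of Lagrange multipliers has $\ell_1$-norm at most $B$. Take
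$$\Phi(z)=z_0+(B+1)\max\{0,z_1,z_2,\dots\}.$$
Then $L=(B+2)L_0$, and $L_q$ scales in the same way. An $\varepsilon$-solution of (1) is $\varepsilon$-optimal and $\varepsilon$-feasible. For quadratic terms, (14) holds for any number of constraints. Thus the dependence $\sqrt m/\varepsilon$ of [12] improves to $m+\sqrt{m/\varepsilon}$ in oracle calls, up to logarithms.

## 6. Conclusion

We have determined the oracle complexity of nonsmooth superpositions of finite sums for every order of smoothness $q\ge2$, up to logarithmic factors. Model-based methods and variance reduction combine fully for polynomial maps. In general, the additional number of passes is the iteration count of an optimal tensor method, although only gradients are used.

The results concern oracle calls. The method solves up to one auxiliary problem per call, and we make no claim about its arithmetic cost. We have not treated inexact oracles, inexact auxiliary problems, non-Euclidean norms or unknown constants.

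## *Appendix*

We prove the lower bound $\Omega(\sqrt{m\kappa_1})$ in Theorem 4. For general smooth sums it is due to [7], but the functions used there do not satisfy Assumption 4 with small $L_q$. We use quadratic functions, for which $L_q=0$, and follow the Wishart technique of [22].

Let $W=YY^\top$, where $Y$ is a $d\times\nu$ standard Gaussian matrix and $\nu>d$. Put $\varphi_W(x)=\frac12\langle Wx,x\rangle-x_1$. We use three standard facts; see [24, Sec. 3.2] and [25, Sec. 7.3].

**(a)** For a fixed unit vector $v$, the following are independent:
- the number $\zeta=\langle Wv,v\rangle$, which has law $\chi^2_\nu$;
- the projection of $Wv/\sqrt\zeta$ onto $v^\perp$, which is standard Gaussian;
- the restriction of $W-Wvv^\top W/\zeta$ to $v^\perp$, which is a Wishart matrix with parameters $(d-1,\nu-1)$.

**(b)** We have $W^{-1}e_1=(1,-\beta)/\zeta'$, where $\zeta'\sim\chi^2_{\nu-d+1}$ and $\mathbb E\|\beta\|^2=(d-1)/(\nu-d)$. In particular, $\min\varphi_W=-1/(2\zeta')$.

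**(c)** $\mathbb E\|Y\|\le\sqrt d+\sqrt\nu$.

By (b) and (c), there is an absolute constant $C_0$ such that, for $\nu=d+1$, with probability at least $0.95$,
$$\|W\|\le C_0d,\qquad\|W^{-1}e_1\|^2\le C_0d,\qquad\min\varphi_W\le-2/C_0.$$
Call such a matrix *good*. By (b), there is also an absolute integer $s\ge2$ such that, for $\nu=d+s$, we have $\min\varphi_W\ge-1/C_0$ with probability at least $0.95$.

These two laws are hard to distinguish. Consider a deterministic procedure that computes $k+1\le d/2$ adaptive products $Wv$. We may assume that its vectors are orthonormal. By induction using (a), its transcript is a fixed function of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-k}$ and of Gaussian vectors whose laws do not depend on $\nu$.

The Hellinger affinity of $\chi^2_a$ and $\chi^2_{a+h}$ is
$$\frac{\Gamma(a/2+h/4)}{\sqrt{\Gamma(a/2)\,\Gamma((a+h)/2)}}\ge e^{-O(h^2/a)},$$
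because $(\ln\Gamma)''(u)=O(1/u)$ for $u\ge1/2$. Affinities multiply over independent variables. So the transcripts for $\nu=d+1$ and $\nu=d+s$ are at total variation distance $O(s\sqrt{(k+1)/d})$. This is at most $0.05$ if $k=\lfloor c_0d\rfloor\ge1$ and $c_0$ is a sufficiently small absolute constant.

Now draw $W_1,\dots,W_m$ independently with $\nu=d+1$. Let $x=(x^{(1)},\dots,x^{(m)})$, and let $Q$ be the product of $m$ balls of radius $\sqrt{C_0d}$ centered at the origin of $\mathbb R^d$. Take $J=1$ and $\Phi(z)=z$. Put $f_i(x)=\varphi_{W_i}(x^{(i)})$ if $W_i$ is good, and $f_i=0$ otherwise. The assumptions hold with $L=C_0d$ and $R^2=C_0md$. The error $F(x)-F(x_*)$ is the average of $m$ nonnegative block errors.

Consider a deterministic method with at most $mk/10$ calls. Fix $i$ and all the other blocks, and answer the queries to block $i$ with $\varphi_{W_i}$. This is the true run whenever $W_i$ is good. Let $E_i$ be the event that block $i$ is queried at most $k$ times and the output has $\varphi_{W_i}(x^{(i)})<-1/C_0$.

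The event $E_i$ is decided by $k+1$ products with $W_i$. Its probability would be at most $0.05$ for $\nu=d+s$, so it is at most $0.1$ for $\nu=d+1$.

A block has error below $1/C_0$ only if it is not good, or it is queried more than $k$ times, or $E_i$ occurs. The expected fraction of such blocks is at most $0.05+0.1+0.1=1/4$. Hence, with probability at least $1/2$, at least half of the blocks have error at least $1/C_0$. The method then fails for $\varepsilon=1/(3C_0)$.

In this problem $\kappa_1=3C_0^3md^2$. For given $L,R,\varepsilon$, take the largest $d$ with $3C_0^3md^2\le\kappa_1$, and rescale the variable and the function. If $d\ge1/c_0$, we obtain the lower bound $mk/10=\Omega(\sqrt{m\kappa_1})$. Otherwise $\sqrt{m\kappa_1}=O(m)$, and the bound $\Omega(m)$ from Section 4 applies. ∎
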